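# A Linear-Size DAG-Structured Clustering for Every k and Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

For an objective such as $k$-median or $k$-center, one hierarchy can hold an approximately optimal clustering for every $k$. Asking it to serve both objectives can cost a factor $\Omega(\sqrt N)$ on $N$ points. We show that a directed acyclic graph (DAG) of clusters avoids this loss while staying within a constant factor of the size of a tree. For any $N$ distinct points in a metric space, we construct a DAG with $O(N)$ nodes in deterministic polynomial time. For every $k$ and every monotone symmetric norm of the point-to-center distances, it contains a partition into exactly $k$ clusters whose cost is within a (large) absolute constant factor of optimal. We also prove two lower bounds. If each partition must come from a single tree, the same guarantee requires $N^{\Omega(1)}$ trees, even on the real line. If centers may lie outside the dataset, a factor of $1+\varepsilon$ requires $N^{\Omega(1/\sqrt\varepsilon)}$ DAG nodes for small $\varepsilon$.

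## 1 Introduction

A hierarchical clustering is built once and consulted many times. With fewer than $2N$ clusters, it lets a user postpone the choice of $k$. For each of $k$-center, $k$-median and $k$-means, postponing that choice costs only a constant factor (Dasgupta and Long, 2005; Plaxton, 2006; Lin et al., 2010).

The choice of objective cannot be postponed in the same way. One objective gives a small remote group its own cluster, while another uses that cluster to divide a populous region. The resulting partitions cross, so no tree contains both.

Monath et al. (2021) proposed DAG-structured clusterings as a way to store crossing partitions. Their algorithm, Llama, merges nearest neighbors and produces $O(N^2)$ nodes. They prove that it recovers a target partition under a separation condition on which the tree algorithms they compare with can fail. Their work leaves open what a DAG can guarantee on *arbitrary* data, and whether it must be much larger than a tree to do so.

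We answer this for minimum-norm clustering (Chakrabarty and Swamy, 2019), where the objective is any monotone symmetric norm of the distances from points to their centers. This class includes $k$-median, $k$-center, the square root of the $k$-means cost, all ordered medians, and all maxima and positive combinations of these.

**Contributions:** Theorem 1 gives one DAG with $O(N)$ nodes that is constant-factor optimal for all of these objectives and all $k$. It needs no separation assumption, uses no extra clusters, and has size independent of the dimension and spread of the data. The construction gives each net point two parents, one chosen by distance and one by density. Theorem 2 shows that a list of trees with the same guarantee must be polynomially long. Theorem 3 shows that, with centers allowed outside the dataset, no fixed polynomial size achieves factors arbitrarily close to one. The constant we prove is $2\cdot10^9$, so the result is a structural one and we make no empirical claims.

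## 2 Clustering Structures

A dataset $X$ is a set of $N\ge2$ distinct points in a metric space $(\mathcal M,d)$. Write $B(x,r)=\{y\in X: d(x,y)\le r\}$.

**Definition 1. (DAG-Structured Clustering (Monath et al., 2021))** *A DAG-structured clustering is a family $\mathcal D$ of nonempty subsets of $X$, called nodes, that includes $X$ and all singletons. It is a hierarchy if any two nodes are nested or disjoint. It contains a partition $\mathcal H$ if $\mathcal H\subseteq\mathcal D$.*

A norm $f$ on $\mathbb R^X$ is *monotone symmetric* if it is invariant under permuting coordinates and $0\le u\le v$ implies $f(u)\le f(v)$. Giving each cluster of a partition $\mathcal H$ a center in $\mathcal M$ defines a *cost vector*, which lists the distance from each point to the center of its cluster. Let $\mathrm{cost}_f(\mathcal H)$ be the infimum of $f$ over these vectors. Let $\mathrm{OPT}_f(k)$ be the least cost of a partition into at most $k$ clusters.

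**Definition 2. (Universal Clustering)** *$\mathcal D$ is $\alpha$-universal if, for every $k$ and every monotone symmetric norm $f$, it contains a partition into at most $k$ clusters of cost at most $\alpha\,\mathrm{OPT}_f(k)$.*

Let $\mathrm{Top}_h(v)$ be the sum of the $h$ largest absolute values of entries of $v$. We use the following classical result (Hardy et al., 1934; see Gupta et al., 2023, Lemma 2).

**Fact 1.** *If $u,v\ge0$ and $\mathrm{Top}_h(u)\le\mathrm{Top}_h(v)$ for all $h$, then $f(u)\le f(v)$ for every monotone symmetric norm $f$.*

## 3 A Universal DAG-Structured Clustering

### 3.1 Warmup: Three Groups

The conflict between $k$-median and $k$-center is well known (see Alamdari and Shmoys, 2017). On the real line, put $m^2$ points very near $0$, another $m^2$ very near $1$, and one point at $m$. Take $k=2$.

Isolating the last point has $k$-median cost about $m^2$, against an optimum of about $m$. Every other partition has radius at least about $(m-1)/2$, against an optimum of about $1/2$. A hierarchy contains at most one partition into two clusters, so it loses a factor $\Omega(\sqrt N)$ on one of the objectives.

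A DAG can keep both partitions. In general, such conflicts occur at many scales, and a norm can resolve each scale differently. The task is to share clusters among all the resulting solutions.

### 3.2 Near Parents and Dense Parents

Rescale so that the smallest distance in $X$ is $100$. For every integer $j$, let
$$r_j=100^j,\qquad w_j(x)=|B(x,r_j)|.$$
Let $L$ be least such that $r_L$ is at least the diameter of $X$. The *level-$j$ order* lists $X$ by decreasing $w_j$, breaking ties by a fixed indexing.

For $0\le j\le L$, scan $X$ in the level-$j$ order. Put a point in $V_j$ unless an earlier point of $V_j$ is within $20r_j$ of it. The members of $V_j$ are the *vertices of level $j$*, and vertices of different levels are regarded as distinct. Thus $V_0=X$, and $V_L$ is a single *root*. By construction:

- **(N1)** Distinct vertices of $V_j$ are more than $20r_j$ apart.
- **(N2)** Every $x\in X$ is within $20r_j$ of some $v\in V_j$ with $w_j(v)\ge w_j(x)$.
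- **(N3)** If $x$ is the first point of $B(x,20r_j)$ in the level-$j$ order, then $x\in V_j$.

**Heirs.** For $v\in V_j$ with $j\ge1$, let $u(v)$ be the first point of $B(v,6r_j)$ in the level-$(j-1)$ order. Suppose $d(u(v),v)\le5r_j$. Then $u(v)$ is also first in $B(u(v),r_j)$, so it belongs to $V_{j-1}$, and we call it the *heir* of $v$. Otherwise $v$ has no heir. A vertex that is neither an heir nor the root is a *head*.

**Weights.** The *core* of $v\in V_j$ is $B(v,r_j)$, unless $v$ has an heir $u$ with $w_{j-1}(u)>w_j(v)$, in which case it is $B(u,r_{j-1})$. Either way it lies in $B(v,6r_j)$. Let $W(v)$ be its size, and let $\mathrm{rank}(v)=\lfloor\log_8W(v)\rfloor$.

**Parents.** Each $u\in V_{j-1}$ has two parents in $V_j$.

- The *near parent* $q(u)$ is the vertex nearest to $u$, with ties broken by index.
- The *dense parent* $p(u)$ equals $q(u)$ if $u$ is an heir. Otherwise it is the first vertex, in the level-$j$ order, within $21r_j$ of $u$.

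If $u$ is the heir of $v$, both parents equal $v$. A vertex is *below* $v$ if it is a proper descendant of $v$ under $q$. The word *child* always refers to $p$. The *cell* $C(v)$ is the set of level-$0$ descendants of $v$ under $p$, with $C(x)=\{x\}$ at level $0$. Cells may be empty.

**Lemma 1.** *Let $v\in V_j$.*

*(a) $C(v)\subseteq B(v,22r_j)$. Every vertex below $v$ is within $21r_j$ of $v$. Every vertex of lower level within $9r_j$ of $v$ is below $v$.*

*(b) $W(v)\le w_j(y)$ for some $y\in B(v,5r_j)$. If $j<L$, then $W(v)\le W(p(v))$.*

*(c) If $x\in C(v)$ and $y\in B(x,r_j/2)$, then $w_{j-1}(y)\le W(v)$.*

*(d) If $v$ is an heir, then $B(v,7r_j)\subseteq C(v)$.*

The proof is in Appendix §A.1.

### 3.3 Selecting Partitions

Dense parents determine which points move together. Near parents determine which groups of points share a center.

**Definition 3. (Selection)** *A selection consists of thresholds $a_0,\dots,a_{L-1}\in\mathbb Z\cup\{\infty\}$ with $a_{j+1}\le a_j-1$, and a label, open or closed, for each head. A head of level $j$ must be open if its rank exceeds $a_j$, and closed if its rank is less than $a_j$.*

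We use $\infty-1=\infty$ and $1/\infty=0$, and write $\theta_j=8^{a_j}$. Given a selection:

- The *alive* vertices are the root, the open heads and, recursively, the heirs of alive vertices.
- A *seed* is an alive vertex with no alive vertex below it. A seed has no heir.
- A vertex $v$ of level $j$ is *large* if it is the root or $W(v)\ge\theta_j$.
- $\ell_j$ is the total size of the cells of closed heads of level $j$.

Open heads are large, and closed heads of level $j$ have weight less than $8\theta_j$.

The dense parent of a large vertex is alive. Indeed, by Lemma 1(b) that parent is the root, an open head, or a large heir, and downward induction on the level handles the last case. It follows that the dense parent of every alive vertex is alive.

The *piece* of an alive vertex $v$ is $\{v\}$ if $v\in V_0$. Otherwise it is the union of the cells of the closed heads among its children. Each point lies in exactly one piece, that of the lowest alive vertex whose cell contains it.

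A *budget* is a sequence $b_0,\dots,b_L$ with $b_{j+1}\le b_j/16$, in which each entry is $0$, $\infty$, or one of $1,16,16^2,\dots$ smaller than $N$. Algorithm 1 turns a budget into a selection and then a partition.

> **Algorithm 1** Partition from a budget
>
> **Input:** a budget $b$. **Output:** a partition $\mathcal H_b$ with centers.
>
> 1. Set $a_{-1}=\infty$. For $j=0,\dots,L-1$:
>    - Let $a_j$ be the largest $a\le a_{j-1}-1$ such that the level-$j$ heads of rank less than $a$ have total cell size at most $100b_j$.
>    - Call $j$ *tight* if $a_j<a_{j-1}-1$, and *active* if in addition $b_j\ge\theta_j$.
>    - If $j$ is not active, open all level-$j$ heads of rank $a_j$.
>    - If $j$ is active, list those heads by dense parent and then by index. Close the longest initial segment that keeps $\ell_j\le100b_j$, and open the rest.
> 2. For each active $j$, at most one vertex of level $j+1$ has both open and closed children of rank $a_j$. If there is one, remove the cells of those closed children from its piece. Output their union, centered at that vertex.
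> 3. Link each alive vertex that is not a seed to its heir. If it has no heir, link it to a highest alive vertex below it. The links form paths, called *strands*.
> 4. For each strand, output the union of its pieces, centered at its seed. Discard all empty clusters.

A vertex can receive a link only from its lowest alive proper ancestor under $q$. The strands are therefore disjoint, and there is one per seed. Note also that $\ell_j\le100b_j$ at every level.

### 3.4 Limiting the Size of the DAG

List the heads among the children of each vertex $v$ by increasing rank and then by index. Let $G(v,c)$ be the union of the cells of those with rank less than $c$. In particular, $G(v,0)=\emptyset$.

The DAG $\mathcal D$ consists of all nonempty sets of the following forms.

- **(D1)** A cell.
- **(D2)** The union of the cells in an initial segment of one of these lists, or in an initial segment of its sublist of one rank.
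- **(D3)** For a head $z$ of level $j$, a union of pairwise disjoint sets
$$Z\cup G(v_1,c_1)\cup\dots\cup G(v_m,c_m),\qquad 0\le m\le L-j.$$
Here either $Z=C(z)$ and $v_1=q(z)$, or $Z$ is the cell of the heir of $p(z)$ (empty if there is no heir) and $v_1=p(z)$. The later vertices are $v_{t+1}=q(v_t)$. Finally, $c_t\in\{0,e_t,e_t+1\}$ for some integers $\mathrm{rank}(z)\ge e_1>\dots>e_m\ge0$.

## 4 Theoretical Analysis

We show that $\mathcal D$ is small and contains every $\mathcal H_b$. We then show that any set of centers is matched, in both number of clusters and cost, by some $\mathcal H_b$.

### 4.1 Size of the DAG

A head of high rank contributes many sets to (D3), but such heads are rare.

**Lemma 2.** *For every power of two $m\ge1$, at most $20N/m$ heads have weight at least $m$.*

The proof is in Appendix §A.2.

**Proposition 1. (Space Complexity)** *$\mathcal D$ has at most $362N$ nodes. Every node that is not a singleton is the disjoint union of two nodes.*

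*Proof.* Cells are nested or disjoint, so (D1) gives at most $2N$ sets. Each head is the last member of two segments in (D2), giving at most $40N$ sets. A head of rank $a$ gives at most $2\sum_m\binom{a+1}{m}3^m=8\cdot4^a$ sets in (D3). By Lemma 2, these number at most
$$\sum_{a\ge0}\frac{20N}{8^a}\cdot8\cdot4^a=320N.$$

A cell above level $0$ splits into the cell of the heir and the union over the full list of head children. A segment splits into a shorter segment and a cell. A set in (D3) is a cell if $m=0$. Otherwise it splits into a shorter set of the same form and its last term, which is a segment. If one side of a split is empty, apply the same rules to the other side. This ends at a proper split or a singleton. ∎

**Proposition 2.** *$\mathcal D$ contains $\mathcal H_b$ for every budget $b$.*

*Proof.* Clusters from step 2 have form (D2). After that step, the piece of an alive $v\in V_{j+1}$ is $G(v,a_j)$ or $G(v,a_j+1)$. It is empty if $a_j<0$.

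Fix a strand. Call an open head $z$ *attached* if $z$ or $p(z)$ lies on the strand. An alive heir always lies on the same strand as its parent. So if no head is attached, the strand consists of the root and its successive heirs, none of which has an open child. Its cluster is then $X$.

Otherwise take an attached head $z$ of least level $j$, choosing one on the strand if possible. Every strand vertex of level less than $j$ is an heir. Hence the strand vertices of level at most $j$, if there are any, consist of some $y\in V_j$ and all its successive heirs. None has an open child, so their pieces have union $C(y)$.

If $z$ is on the strand, then $y=z$, and the higher strand vertices are ancestors of $z$ under $q$. If not, then $p(z)$ is on the strand. In that case either $y$ is its heir, or $y$ does not exist and $p(z)$ is a seed. These are the two choices of $(Z,v_1)$ in (D3).

Since $z$ is open, $a_j\le\mathrm{rank}(z)$. Take $e_t=a_{j+t-1}$ for as long as this is defined and nonnegative. Choose $c_t$ to give the piece of $v_t$ if $v_t$ is on the strand, and take $c_t=0$ otherwise. This expresses the cluster in form (D3). ∎

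### 4.2 Number of Clusters

Fix a nonempty set of centers $S\subseteq X$, and let
$$n_j=|\{x\in X:d(x,S)>r_{j-1}\}|.$$
Note that $n_j=0$ for $j>L$. The following inequality is the main step. It compares any selection with $S$ at all scales together, with coefficient exactly one on $|S|$.

**Lemma 3.** *The number $K$ of seeds of any selection satisfies*
$$K\le|S|+\sum_{j=0}^{L-1}\Big\lfloor\frac{n_j}{\theta_j}\Big\rfloor-\frac1{20}\sum_{j=0}^{L-1}\frac{\big(\ell_j-2\sum_{i\ge j}n_i\big)_+}{\theta_j}.$$

The proof, in Appendix §A.3, matches seeds to centers. The first sum bounds the unmatched seeds, each of which certifies many points far from $S$. The second term is a lower bound on the unmatched centers.

**Lemma 4.** *If a budget has $b_j\ge n_j$ for all $j$, then $|\mathcal H_b|\le|S|$.*

*Proof.* Let $J$ be the set of active levels and $K$ the number of seeds. Then $|\mathcal H_b|\le K+|J|$.

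At each $j\in J$, tightness implies that some head of rank $a_j$ was left open. Form a second selection by also closing the first such head at each $j\in J$. It has $\ell_j>100b_j$ for $j\in J$. Let $K'$ be its number of seeds. Reopening a head makes only that head and its successive heirs alive, and at most one of these is a seed. Thus $K\le K'+|J|$.

Apply Lemma 3 to the second selection. If $\theta_i$ is finite, there is a last tight level $j\le i$, and $\theta_i=8^{j-i}\theta_j$. Therefore $n_i/\theta_i\le2^{j-i}b_j/\theta_j$. If $j$ is not active, this is less than one and its floor vanishes. So the first sum is at most $2\sum_{j\in J}b_j/\theta_j$.

For $j\in J$ we have $2\sum_{i\ge j}n_i\le3b_j$. The subtracted term is therefore at least $4\sum_{j\in J}b_j/\theta_j$. Since $b_j\ge\theta_j$ on $J$, we obtain $K'\le|S|-2|J|$, and hence $K+|J|\le|S|$. ∎

### 4.3 Approximation Guarantee

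**Theorem 1.** *For every dataset of $N$ distinct points in a metric space, $\mathcal D$ has at most $362N$ nodes. For every $1\le k\le N$ and every monotone symmetric norm $f$, it contains a partition into exactly $k$ clusters of cost at most $2\cdot10^9\,\mathrm{OPT}_f(k)$.*

*Proof.* Choose $S\subseteq X$ with $1\le|S|\le k$ to minimize $f(o)$, where $o_x=d(x,S)$. Moving a center to its nearest data point at most doubles its distance to each data point. Hence $f(o)\le2\,\mathrm{OPT}_f(k)$.

Round each nonzero $n_i$ up to a power $\bar n_i$ of $16$, and leave zeros unchanged. Set
$$\tilde b_j=\max_{i\ge j}16^{i-j}\bar n_i.$$
Replacing the entries that are at least $N$ by $\infty$ gives a budget $b$ with $b_j\ge n_j$. By Proposition 2 and Lemma 4, $\mathcal H_b$ lies in $\mathcal D$ and has at most $k$ clusters. Since $\ell_j\le\min(N,100b_j)$,
$$\ell_j\le100\,\tilde b_j\le1600\sum_{i\ge j}16^{i-j}n_i.$$

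Let $c$ be the cost vector produced by Algorithm 1. A point that is alive at level $0$ is its own center. Before step 2, at most $\ell_j$ points lie in pieces of level $j+1$. By Lemma 1(a), each of them is within $43r_{j+1}$ of its center. Thus, for every $h$,
$$\mathrm{Top}_h(c)\le\sum_{j=0}^{L-1}43r_{j+1}\min(h,\ell_j)\le\frac{43\cdot1600}{1-0.16}\sum_{i\ge0}r_{i+1}\min(h,n_i).$$
On the other hand,
$$\mathrm{Top}_h(o)=\int_0^\infty\min\big(h,|\{x:o_x>t\}|\big)\,dt\ \ge\ 0.99\sum_{i\ge0}r_{i-1}\min(h,n_i).$$
Since $r_{i+1}=10^4r_{i-1}$, we get $\mathrm{Top}_h(c)\le10^9\,\mathrm{Top}_h(o)$. Fact 1 gives $f(c)\le10^9f(o)$.

If there are fewer than $k$ clusters, split them using Proposition 1 until there are exactly $k$. Both parts of a split keep the old center, so the cost does not increase. ∎

### 4.4 Complexity

Let $\Delta$ be twice the ratio of the largest to the smallest distance in $X$, so that $L=O(\log\Delta)$.

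**Proposition 3. (Time Complexity)** *Given the pairwise distances, $\mathcal D$ can be built deterministically in $O(N^2\log\Delta)$ time. Given $k$ and $f$, a partition as in Theorem 1 can then be found in $O(N^{5/4}\log^2\Delta)$ time plus $O(N^{1/4}\log\Delta)$ evaluations of $f$.*

*Proof.* Each level of §3.2 takes $O(N^2)$ time. Each of the $O(N)$ expressions in (D2) and (D3) is evaluated from shorter ones, and checked for disjointness, in $O(N)$ time.

A budget is determined by its number of infinite entries and its set of finite nonzero entries. There are therefore $O(LN^{1/4})$ budgets. Algorithm 1 takes $O(NL)$ time for each. Among the outputs with at most $k$ clusters, take the one whose cost vector has least norm, and split it as above. ∎

## 5 Lower Bounds

### 5.1 Lists of Trees

An alternative to a DAG is to build several hierarchies and let the user pick one. The next result shows that polynomially many are needed.

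**Theorem 2.** *For every $\alpha\ge1$ there are arbitrarily large datasets on the real line with the following property. Suppose that, for every $k$ and every monotone symmetric norm $f$, one of the hierarchies $\mathcal T_1,\dots,\mathcal T_t$ contains a partition into at most $k$ clusters of cost at most $\alpha\,\mathrm{OPT}_f(k)$. Then*
$$t\ge\tfrac12N^{1/(25\ln\lceil120\alpha\rceil)}.$$

The proof is in Appendix §B.1. Partitions that mix nodes from different trees are not covered, since allowing them already treats the trees as one DAG.

### 5.2 Factors Close to One

**Theorem 3.** *Fix an integer $Q\ge1$ and let $\varepsilon=10^{-4}/Q^2$. There are arbitrarily large datasets, in finite metric spaces that contain additional candidate centers, on which every $(1+\varepsilon)$-universal DAG has at least $N^{Q/2-o(1)}$ nodes.*

The proof is in Appendix §B.2. Together, Theorems 1 and 3 show that the best factor attainable with a linear number of nodes is finite and strictly greater than one.

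## 6 Related Work

**DAGs.** Overlapping hierarchies include the pyramids of Diday (1987) and the functorial methods of Culbertson et al. (2018). Monath et al. (2021) made DAG-structured clustering scalable and proved recovery guarantees on separated data. We use their definition, but our construction is different and we prove nothing about Llama itself.

**Hierarchies.** The closest guarantees are those of Dasgupta and Long (2005), Plaxton (2006) and Lin et al. (2010), which cover all $k$ for one fixed objective. Arutyunova and Röglin (2022) determine the best factors for radius and diameter. Draganov et al. (2025) obtain optimal hierarchies for the standard center-based objectives in ultrametrics, with a separate hierarchy for each objective.

**General Norms.** Chakrabarty and Swamy (2019) give a $(408+\varepsilon)$-approximation for one $k$ and one norm by rounding a linear program. Pulyassary and Swamy (2026) give a sampling algorithm with $O(k)$ centers, which they combine with that rounding to reach $k$ centers. Our constant is much larger, but one structure serves all $k$ and all norms.

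**Simultaneous Approximation and Portfolios.** A single flat solution that is constant-factor optimal for all symmetric norms can require $\Omega(k\log N)$ centers (Kumar and Kleinberg, 2000). For a fixed $k$, a list of $N^{O(1/\varepsilon)}$ solutions achieves factor $1+\varepsilon$ (Gupta et al., 2023). The union of these lists is a universal DAG of polynomial size. Theorem 1 achieves linear size at a constant factor, and Theorem 3 shows that the exponent must grow as $\varepsilon\to0$.

**Techniques.** Several ingredients come from earlier work.

- Choosing heavy balls greedily follows Charikar et al. (2001) and Mettu and Plaxton (2003). Heirs adapt the latter's descent through heavy sub-balls.
- Near parents resemble the links of cover trees (Beygelzimer et al., 2006).
- Lemma 3 is a multi-scale inequality in the spirit of the Lagrangian guarantee of Jain and Vazirani (2001).
- Enumerating rounded cost profiles follows Chakrabarty and Swamy (2019).
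- Geometrically growing groups, as in Theorem 2, are standard in the all-norm lower bounds cited above. The perturbations in Theorem 3 follow the usual packing construction for convex functions (Bronshtein, 1976).

## 7 Conclusion

A hierarchy lets a user postpone the number of clusters. A DAG of the same asymptotic size also lets the user postpone the choice of symmetric norm, at a constant-factor loss in every metric space. The best factor attainable at linear size remains open, as does the question of whether Theorem 3 holds when centers must be data points.

## Appendix A: Proofs for the Construction

### A.1 Proof of Lemma 1

**(a)** A step to a dense parent of level $i$ has length at most $21r_i$, and a step to a near parent at most $20r_i$. Summing gives the first two claims. If a lower vertex is within $9r_j$ of $v$, then its level-$(j-1)$ ancestor under $q$ (possibly itself) is within $10r_j$ of $v$. By (N1), the near parent of that ancestor is $v$.

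**(b)** For the first claim, take $y$ to be the center of the core. If $v$ is an heir, it is first in $B(v,r_{j+1})$, so $W(v)\le w_j(y)\le w_j(v)\le W(p(v))$. If $v$ is a head, its core lies in $B(v,r_{j+1})$, and (N2) gives $W(v)\le w_{j+1}(v)\le w_{j+1}(p(v))\le W(p(v))$.

**(c)** The case $j=0$ is trivial. Otherwise let $u$ be the child of $v$ whose cell contains $x$. By (a), $d(u,y)\le r_j$. If $u$ is the heir of $v$, then $y\in B(v,6r_j)$, so $w_{j-1}(y)\le w_{j-1}(u)\le W(v)$. If $u$ is a head, the vertex that (N2) provides for $y$ is within $21r_j$ of $u$. The definition of $p(u)$ then gives $w_{j-1}(y)\le w_j(y)\le w_j(v)\le W(v)$.

**(d)** The case $j=0$ is trivial. Otherwise let $x\in B(v,7r_j)$ lie in the cell of $u\in V_{j-1}$, so that $d(u,v)\le8r_j$. If $u$ is an heir, then $p(u)$ is within $13r_j$ of $v$, and equals $v$ by (N1). If $u$ is a head, then $B(u,21r_j)$ contains $v$ and lies in $B(v,r_{j+1})$, where $v$ is first. Again $p(u)=v$. ∎

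### A.2 Proof of Lemma 2

We charge each head to points whose neighborhoods double in size near its level. Let $z\in V_j$ be a head, and put $A=B(z,30r_{j+1})$.

**Step 1: $|A|\ge2w_j(z)$.** Suppose not. Then every subset of $A$ with at least $w_j(z)$ points meets $B(z,r_j)$.

Let $v$ be the first point of $B(z,25r_{j+1})$ in the level-$(j+1)$ order. Since $w_{j+1}(v)\ge w_j(z)$, we get $d(v,z)\le2r_{j+1}$. Hence $v\in V_{j+1}$ by (N3). Next, $w_j(u(v))\ge w_j(z)$, so $d(u(v),z)\le2r_j$. Thus $u(v)$ is the heir of $v$, and it equals $z$ by (N1). This contradicts $z$ being a head.

**Step 2: choosing the points to charge.** Let $\hat w_i(x)$ be $w_i(x)$ rounded down to a power of two. Suppose $m\le W(z)<2m$, where $m$ is a power of two.

Start with the core of $z$, written $B(x,r_i)$ with $i\in\{j-1,j\}$. While some $y\in B(x,r_i)$ has $\hat w_{i-1}(y)>\hat w_i(x)$, replace $(x,i)$ by $(y,i-1)$. Each replacement at least doubles $\hat w_i(x)$. So the process ends at a ball $Y=B(x,r_i)$ such that, for some $s\ge0$,
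$$\hat w_i(x)=2^sm,\qquad i\ge j-1-s,\qquad Y\subseteq B(z,6r_j).$$

We claim $|A|\ge2|Y|$. If $|Y|\le w_j(z)$, this follows from Step 1. Otherwise (N2) gives $z'\in V_j$ within $20r_j$ of $x$, with $w_j(z')\ge w_j(x)\ge|Y|$. Then $z'\ne z$, so by (N1) the ball $B(z',r_j)$ is a subset of $A$ disjoint from $Y$. This proves the claim.

For $y\in Y$ we have $A\subseteq B(y,r_{j+2})$. The stopping rule and the claim therefore give
$$\hat w_{j-s-2}(y)\le2^sm<\hat w_{j+2}(y).$$

**Step 3: counting.** For fixed $y$, $m$ and $s$, these inequalities hold for at most $s+4$ values of $j$, because $\hat w_i(y)$ is nondecreasing in $i$. Heads of the same level have disjoint sets $Y$. The number of heads with weight in $[m,2m)$ is thus at most
$$\sum_{s\ge0}\frac{(s+4)N}{2^sm}=\frac{10N}m.$$
Summing over $m,2m,4m,\dots$ proves the lemma. ∎

### A.3 Proof of Lemma 3

The *chain* of a seed starts at the seed and follows dense parents up to the first large vertex, called its *top*. An alive vertex that is not large is an heir. Hence a chain consists of its top and all successive heirs of the top. Any vertex of a chain determines its seed, so distinct chains are disjoint.

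Call $v\in V_j$ *touched* if $d(v,S)\le2r_j$. The root is touched.

**Step 1: chains with no touched vertex.** Suppose the top of such a chain has level $j$, so $j<L$. Its core has at least $\theta_j$ points. The top is untouched, as is its heir if it has one, so all these points are farther than $r_{j-1}$ from $S$. Cores of one level are disjoint. There are therefore at most $\sum_j\lfloor n_j/\theta_j\rfloor$ such chains.

**Step 2: matching the other chains.** The *anchor* of any other chain is its lowest touched vertex $v$, say of level $i$. Match the chain to a center $s\in S$ within $2r_i$ of $v$. Its *zone* is $B(v,7r_i)$ if $v$ is a seed, and $B(v,2r_i)$ otherwise.

We claim that zones are pairwise disjoint. Suppose that distinct anchors $v,v'$, of levels $i\ge i'$, have intersecting zones. By (N1), $i'<i$.

If $v$ is a seed, then $d(v,v')\le8r_i$. By Lemma 1(a), the alive vertex $v'$ is below $v$, a contradiction.

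Otherwise $v$ has an heir $u$, and $u$ is not large. Let $y$ be the highest vertex of level less than $i$ on the chain of $v'$. Then $d(y,v)\le2r_i+7r_{i-1}+6r_{i-1}\le3r_i$. There are two cases.

- If $y$ is the top, Lemma 1(b) gives $y'\in B(v,4r_i)$ with $w_{i-1}(y')\ge W(y)\ge\theta_{i-1}$. Then $w_{i-1}(u)\ge\theta_{i-1}$, so $u$ is large, a contradiction.
- If $y$ is not the top, the next vertex on its chain has level $i$ and is within $8r_i$ of $v$. It equals $v$ by (N1), contradicting the disjointness of chains.

This proves the claim. Each matched center lies in the zone of its chain, so distinct chains receive distinct centers. Let $F\subseteq S$ be the set of unmatched centers. We have shown
$$K\le|S|-|F|+\sum_j\lfloor n_j/\theta_j\rfloor.\tag{1}$$

**Step 3: closed cells near one center.** For $s\in S$ and $0\le j<L$, let $\mu_j(s)$ count the points of $B(s,r_{j-1})$ that lie in cells of closed heads of level $j$. Then
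$$\ell_j\le n_j+\sum_{s\in S}\mu_j(s).\tag{2}$$
Suppose $j^*$ is the largest level with $\mu_{j^*}(s)>0$. Lemma 1(c) gives $\mu_j(s)\le w_{j^*-1}(s)<8\theta_{j^*}$ for all $j\le j^*$. The thresholds decrease by a factor of at least $8$ per level, so for every $s\in S$,
$$\sum_j\mu_j(s)/\theta_j\le64/7<10.\tag{3}$$

**Step 4: matched centers, above the anchor.** Let $s$ be matched to a chain whose anchor $v$ has level $i$. We claim $\mu_j(s)=0$ for $j>i$. Suppose instead that $x\in B(s,r_{j-1})\cap C(z)$ for a closed head $z\in V_j$. Every chain vertex of level between $i$ and $j-1$ is within $6r_{j-1}$ of $s$, and hence within $7r_{j-1}$ of $x$.

If the chain reaches level $j$, its vertex $u$ of level $j-1$ is an heir. Lemma 1(d) gives $x\in C(u)$. Then $z=p(u)$ is alive, a contradiction.

Otherwise the top $y$ has level between $i$ and $j-1$. Lemma 1(b) gives a point $y'$ within $12r_{j-1}$ of $x$ such that
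$$w_{j-1}(y')\ge W(y)\ge\theta_{j-1}\ge8\theta_j.$$
By Lemma 1(c), $W(z)\ge8\theta_j$, contradicting that $z$ is closed.

**Step 5: matched centers, at or below the anchor.** If $i=0$, then $s=v$ is alive at level $0$, so $\mu_0(s)=0$ as well. Suppose $i\ge1$, and let $u=u(v)$. Since $s\in B(v,6r_i)$,
$$\mu_j(s)\le w_{i-1}(s)\le w_{i-1}(u)\qquad\text{for all }j\le i.$$

*Case A: $d(u,S)>2r_{i-1}$.* Every point of $B(u,r_{i-1})$ is counted in $n_i$. By (N1), these balls are disjoint for distinct anchors of level $i$. Using Step 4, all centers in this case together contribute at most $\sum_{i\ge j}n_i$ to the sum in (2).

*Case B: some $s'\in S$ is within $2r_{i-1}$ of $u$.* If $u$ were the heir of $v$, it would be a lower touched vertex on the chain. So $v$ has no heir. Hence $v$ is the seed of its chain and $d(u,v)>5r_i$. It follows that $4r_i<d(s',v)\le7r_i$. Thus $s'\ne s$, and $s'$ lies in the zone of this chain. Since zones are disjoint, $s'\in F$, and distinct centers $s$ give distinct $s'$. At most $|F|$ centers fall in this case.

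**Step 6: conclusion.** Let $S'$ consist of $F$ and the centers in Case B, so that $|S'|\le2|F|$. By (2) and Steps 4 and 5,
$$\Big(\ell_j-2\sum_{i\ge j}n_i\Big)_+\le\sum_{s\in S'}\mu_j(s).$$
Divide by $\theta_j$ and sum over $j$. By (3), the total is at most $20|F|$. Substituting this lower bound on $|F|$ in (1) proves the lemma. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

**The dataset.** Let $R=\lceil120\alpha\rceil$ and $g\ge2$. For $0\le i<g$, let $X_i$ consist of $R^{2i}$ distinct points in $[R^{-i}-R^{-g-1},R^{-i}]$. Their union $X$ has $N\le R^{2g}$ points.

For each of the $2^{g-1}$ sets $O\subseteq\{0,\dots,g-1\}$ containing $g-1$, take $k=|O|$ and
$$f_O(v)=\max_{i\in O}R^{-i}\,\mathrm{Top}_{R^{2i}}(v).$$
Place one center in each $X_i$ with $i\in O$. A point of $X_j$ then pays at most $R^{-j}$. For $i\in O$, every point in a group of index at least $i$ pays at most $R^{-i-1}$. So the $R^{2i}$ largest costs sum to at most $\sum_{j<i}R^j+R^{i-1}\le3R^{i-1}$. Hence $\mathrm{OPT}_{f_O}(k)\le3/R$.

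**Approximate solutions.** Fix an $\alpha$-approximate partition $\mathcal H_O$ contained in one of the hierarchies, with optimal centers. For $i\in O$, its $R^{2i}$ largest costs sum to at most $3\alpha R^{i-1}$. Therefore at most $R^{2i}/10$ points pay $R^{-i}/4$ or more.

The intervals $I_i=[\frac23R^{-i},\frac43R^{-i}]$ are disjoint. A point of $X_i$ served from outside $I_i$ pays at least $R^{-i}/4$. So each $I_i$ with $i\in O$ contains a center. There are at most $|O|$ clusters, so we may name them by the elements of $O$, with cluster $i$ centered in $I_i$.

Call a point of $X_j$ *good* if $j\in O$ and the point lies in cluster $j$, or if $j\notin O$ and it lies in a cluster $i>j$. At least nine tenths of each group is good. For $j\in O$, this follows from the bound above. For $j\notin O$, a point of $X_j$ in a cluster $i<j$ pays at least $R^{-i}/4$. There are at most $\sum_{i<j}R^{2i}/10\le|X_j|/10$ such points.

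**Counting.** Choose one point independently and uniformly from each group. For each $O$, all chosen points are good with probability at least $0.9^g$. Hence some choice $T$ is good for at least $0.9^g\,2^{g-1}$ sets $O$. For such an $O$, the largest group indices in the blocks of $\mathcal H_O$ restricted to $T$ form exactly the set $O$. These restricted partitions are therefore distinct.

A hierarchy restricted to $T$ extends to a binary tree with $g$ leaves. Such a tree contains at most $F_{g+1}$ partitions, where $F_1=F_2=1,\dots$ are the Fibonacci numbers. This follows by induction on the two subtrees of the root, since
$$1+F_{a+1}F_{b+1}\le F_aF_b+F_{a+1}F_{b+1}=F_{a+b+1}.$$
As $F_{g+1}\le1.62^g$, we conclude that
$$t\ge\tfrac12(1.8/1.62)^g\ge\tfrac12\,1.1^g\ge\tfrac12N^{1/(25\ln R)}.\qquad∎$$

### B.2 Proof of Theorem 3

We build many solutions, each forced by its own norm and each requiring its own cluster.

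**The dataset.** Let $m\ge3$ be odd and $\delta=10^{-3}$. Let $\Sigma$ be the set of words in $\{0,1\}^{[m]\times[Q]}$ with exactly $\lfloor mQ/2\rfloor$ ones. Then $|\Sigma|\ge2^{mQ}/(mQ+1)$. The dataset is the disjoint union of sets $U_1,\dots,U_m$ of sizes $N_j=10^4mQ\,4^j$. Put $\rho_j=2^{-j}$, and note that
$$\sum_{i\le j}N_i\rho_i\le2N_j\rho_j.\tag{4}$$

Choose sets $A_{j,\sigma}\subseteq U_j$ for $\sigma\in\Sigma$ so that, whenever $\sigma\ne\tau$, each of the four Venn regions of $A_{j,\sigma}$ and $A_{j,\tau}$ has at least $N_j/5$ points. Independent uniform subsets work with positive probability. Indeed, by Hoeffding's inequality each of the at most $4m\,4^{mQ}$ conditions fails with probability at most $e^{-N_j/200}\le e^{-200mQ}$.

**Cost vectors.** Divide $U_j$ into $2Q$ equal parts, labeled $(j,t,\pm)$ for $t\in[Q]$. Define $o^\sigma$ to take the value
$$\rho_j\Big(1+\delta\,\frac{2t-1\pm\sigma_{j,t}}{2Q}\Big)$$
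on part $(j,t,\pm)$. This value lies in $[\rho_j,(1+\delta)\rho_j]$.

One ordering of the parts sorts all these vectors in nonincreasing order: increasing $j$, then decreasing $t$, then $+$ before $-$. If $h$ is the last position of part $(j,t,+)$, then
$$\mathrm{Top}_h(o^\sigma)=T_{j,t}+\sigma_{j,t}\,\frac{\delta N_j\rho_j}{4Q^2},$$
where $T_{j,t}\le2(1+\delta)N_j\rho_j$ does not depend on $\sigma$.

Define the monotone symmetric norm $f_\sigma(v)=\max_h\mathrm{Top}_h(v)/\mathrm{Top}_h(o^\sigma)$. If $\tau\ne\sigma$, some position has $\tau_{j,t}=1$ and $\sigma_{j,t}=0$. Hence
$$f_\sigma(o^\tau)\ge1+\frac{\delta}{8(1+\delta)Q^2}>1+\varepsilon.\tag{5}$$

**The metric.** Add *sites* $y_{j,\sigma}$, for $0\le j\le m$ and $\sigma\in\Sigma$, which are not data points. For each $\sigma$, join $x\in U_j$ to $y_{j-1,\sigma}$ if $x\in A_{j,\sigma}$, and to $y_{j,\sigma}$ otherwise. Give this edge length $o^\sigma_x$. The Venn condition makes the graph connected. Let $\mathcal M$ be its shortest-path metric.

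Any path from $x\in U_j$ with at least two edges has length at least $\frac32\rho_j$. So the distance from $x$ to an adjacent site is the edge length, and its distance to every other point of $\mathcal M\setminus\{x\}$ is at least $\frac32\rho_j$.

**Near-optimal solutions.** Take $k=m+1$. The centers $y_{0,\sigma},\dots,y_{m,\sigma}$ show that $\mathrm{OPT}_{f_\sigma}(k)\le1$. Consider any partition into at most $k$ clusters with a cost vector $c$ satisfying $f_\sigma(c)\le1+\varepsilon$.

Let $\beta_j$ count the points of $U_j$ that are not adjacent to their center. At most $m+1$ data points are their own centers. Summing $c$ over $U_1\cup\dots\cup U_j$ gives
$$\sum_{i\le j}N_i\rho_i+\tfrac12\beta_j\rho_j-(m+1)\le(1+\varepsilon)(1+\delta)\sum_{i\le j}N_i\rho_i.$$
By (4) and $N_j\rho_j\ge10^4(m+1)$, it follows that $\beta_j\le N_j/100$.

Only sites with first index $j-1$ or $j$ are adjacent to points of $U_j$. Any one or two of them leave at least $N_j/5$ points of $U_j$ nonadjacent, unless they form a pair $y_{j-1,\tau},y_{j,\tau}$. Apply this to the $(m+1)/2$ odd values of $j$. Since there are at most $m+1$ centers, they consist of exactly one site for each index $0,\dots,m$. Applying it to every $j$ then shows that all the centers share one word $\tau$. Thus $c\ge o^\tau$, and (5) forces $\tau=\sigma$.

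**Counting.** Within $U_1$, the cluster centered at $y_{0,\sigma}$ differs from $A_{1,\sigma}$ in at most $N_1/100$ points. Sets $A_{1,\sigma}$ for distinct words differ in at least $2N_1/5$ points. So distinct words require distinct clusters.

Every $(1+\varepsilon)$-universal DAG therefore has at least $2^{mQ}/(mQ+1)$ nodes. Since $N=\Theta(mQ\,4^m)$, this is $N^{Q/2-o(1)}$ as $m\to\infty$. ∎
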